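\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title[Density estimation with constant weights]{Neural ODEs with constant weights are\\ minimax optimal density estimators}
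\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent In this paper we show that maximum likelihood over Neural ODEs, with one time-independent neural network as velocity field, estimates $s$-H\"older densities bounded away from zero on $[0,1]^d$ at the minimax rate $n^{-2s/(2s+d)}$. This holds for all $s\geq1$ and $d\geq2$, in Kullback--Leibler and squared Hellinger risk, and without logarithmic factors. It also holds for invertible ResNets with $N\geq\sqrt n$ layers that share their weights. The reference density is fixed and explicit, and with two blocks it can be any member of the class. The earlier bounds for likelihood-trained Neural ODEs use time-dependent fields, and they lose one derivative and one dimension. We also show that a time-independent field can in general be no smoother than the density it generates, and that the estimator is inconsistent for $s<1$. The proof rests on a factorization of the field in which the likelihood involves no derivative of the rough factor.

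\medskip
\noindent 2020 Primary: 62G07, 68T07. Secondary: 62C20, 37C10, 41A25, 65L20.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection*{Normalizing flows and Neural ODEs}
A normalizing flow represents a probability density as the pullback of a simple reference density $\rho$ under an invertible map. In the continuous normalizing flows of \cite{CRBD,FFJORD} the map is the time-one flow of an ODE $\dot x=v(x,t)$, where $v$ is a neural network. We are concerned with fields that do not depend on time, and we work on the cube $Q=[0,1]^d$.

We call $v:Q\to\R^d$ \emph{tangent} if $v_i(x)=0$ whenever $x_i\in\{0,1\}$. For a tangent Lipschitz field the equation
\begin{equation}\label{eq:ode}
\partial_t\varphi_t(x)=v(\varphi_t(x)),\qquad \varphi_0(x)=x,
\end{equation}
defines a group of homeomorphisms of $Q$. If $v$ is $C^1$, the pullback of $\rho$ under $\Phi_v^\infty:=\varphi_1$ is
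\begin{equation}\label{eq:liouville}
q_v^\infty(x)=\rho(\varphi_1(x))\exp\Big(\int_0^1\div v(\varphi_t(x))\,dt\Big).
\end{equation}
The Euler scheme for \eqref{eq:ode} is a ResNet whose $N$ layers have the same weights, see \cite{AN},
\begin{equation}\label{eq:resnet}
x^{k+1}=x^k+\frac1Nv(x^k),\qquad x^0=x,\qquad \Phi_v^N(x):=x^N.
\end{equation}
It is invertible when $N>\Lip(v)$, as in \cite{Beh}, and it then defines the density
\begin{equation}\label{eq:qN}
q_v^N(x)=\rho(\Phi_v^N(x))\det D\Phi_v^N(x).
\end{equation}

\subsection*{Maximum likelihood estimation}
Suppose that $X_1,\dots,X_n$ are independent samples from a density $p$ on $Q$ which has H\"older smoothness $s$ and is bounded away from zero. The minimax risk for estimating $p$, in squared Hellinger distance or Kullback--Leibler divergence, is of order
\begin{equation}\label{eq:minimax}
n^{-\frac{2s}{2s+d}},
\end{equation}
see for instance \cite{YB}. The flows of \cite{CRBD,FFJORD} are trained by maximizing the likelihood over $v$. The statistical theory of this procedure is due to Marzouk, Ren, Wang and Zech \cite{MRWZ}. For integer $s$, and for time-dependent networks with squared ReLU activation and constrained derivatives, they bound the squared Hellinger risk by
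\begin{equation}\label{eq:mrwz}
n^{-\frac{2(s-1)}{2(s-1)+d+1}},
\end{equation}
up to a logarithm. This is also the rate reported in the recent survey \cite[Section 5.2]{MM}. It differs from \eqref{eq:minimax} in two ways. One dimension is lost because the network has time as an input. One derivative is lost because \eqref{eq:liouville} contains $\div v$, so that the field is approximated in $C^1$.

This leaves open whether a likelihood-trained Neural ODE can attain \eqref{eq:minimax}, and whether it needs the time variable in order to do so.

\subsection*{Transport by autonomous fields}
Removing the time variable is a severe restriction on the map. Time-one maps of autonomous fields are nowhere dense among the diffeomorphisms of the cube \cite{RK}. They interpolate finite data sets, but they cannot exchange and compress two balls \cite{LLZ}. Steering one density to another with constant weights is listed as an open question, for shallow ReLU fields, in \cite[Section 3.2]{AHZ}, where the growth of the Lipschitz constant is identified as an obstacle. On the experimental side, many denoising generative models are reported to work well without their time input \cite{SJZH}.

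The closest mathematical result is that of De Nitti and Fern\'andez-Real \cite{DF}. In one dimension they realize the monotone transport map by an autonomous flow, by solving the functional equations of Abel and Julia. The field is locally Lipschitz when the densities are Lipschitz and differ at the fixed points of the map. In higher dimensions they apply this construction along transport rays. This gives existence of a field, but it gives neither uniqueness of the flow nor the estimates needed for approximation by networks.

\subsection*{Novelty and significance}
We prove that maximum likelihood over time-independent, uniformly Lipschitz networks attains \eqref{eq:minimax} for every real $s\geq1$, both for \eqref{eq:ode} and for \eqref{eq:resnet} with $N\geq\sqrt n$. Both losses in \eqref{eq:mrwz} disappear, and so does the logarithm. The reference is the uniform density with an exponential tilt in one coordinate. If the reference is prescribed, for instance uniform, we obtain the same rate with two blocks of constant weights.

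Optimal or nearly optimal rates are known for other generative models, among them triangular maps \cite{WM}, diffusion models \cite{OAS}, and flow matching in Wasserstein distance \cite{FSIOK,Gao}. The first of these is not an ODE model. The others are not trained by likelihood and depend on time in an essential way; for instance, \cite{Gao} uses a separate network on each dyadic time interval. We know of no earlier minimax result for \eqref{eq:ode} or \eqref{eq:resnet}.

Transport maps can be one derivative smoother than the densities \cite{DM}. It is therefore natural to look for an autonomous field of smoothness $s+1$, and to approximate it in $C^1$. We prove that in general no such field exists: smoothness $s$ can be achieved, and no more. Instead we construct a field of the form $v=wj$, where $\div j=p-\rho$ and $w$ is a positive scalar function. For such a product
\begin{equation}\label{eq:key}
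\int_0^1\div v(\varphi_t(x))\,dt=\log\frac{w(\varphi_1(x))}{w(x)}+\int_0^1(w\div j)(\varphi_t(x))\,dt .
\end{equation}
The functions $w$, $j$ and $\div j$ all have smoothness $s$, and the right-hand side involves only their values. Approximating the two factors separately therefore recovers the lost derivative.

The construction combines Moser's flow \cite{Mos} with Abel's equation, whose use for autonomous transport we take from \cite{DF}. What is new is the control of $w$ across trajectories, uniformly in the density and without loss of derivatives, together with its use in \eqref{eq:key}. To remove the logarithm we adapt the caching idea of Yarotsky \cite{Yar} to the spline networks of \cite{BNPS}.

\subsection*{Overview of the paper}
Section \ref{sec:main} contains the definitions and the statements of Theorems \ref{thm:main}, \ref{thm:two}, \ref{thm:transport} and \ref{thm:sharp}. The field $wj$ is constructed and estimated in Section \ref{sec:transport}, and its factors are approximated by networks in Section \ref{sec:networks}. In Section \ref{sec:error} we compare the density of the resulting ResNet with the target. The theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} discusses what they leave open.

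\section{Statement of main results}\label{sec:main}

We assume $d\geq2$ throughout. For $s>0$, $k=\lceil s\rceil-1$ and a convex set $U$, we let $\|g\|_{s,U}$ be the largest of the sup norms of the derivatives of $g$ of order at most $k$ and of the $(s-k)$-H\"older seminorms of those of order $k$. The corresponding space is $\cH^s(U)$. Thus $\cH^1$ consists of the bounded Lipschitz functions. We let $\|g\|_{0,U}$ be the sup norm, and we omit $U$ when $U=Q$. For densities we write
\[
d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2\,dx,\qquad \KL(p\,\|\,q)=\int p\log\frac pq\,dx .
\]

\begin{definition}
For $s>0$ and $B\geq2$, the class $\cP(s,B)$ consists of the probability densities $p$ on $Q$ with $\|p\|_s\leq B$ and $p\geq1/B$.
\end{definition}

A \emph{network} is a composition of affine maps, called its layers, with the activation $\sigma(z)=\max\{z,0\}^2$ applied componentwise between consecutive layers. This is the activation used in \cite{MRWZ}. The \emph{weights} are the entries of the matrices and bias vectors, and the \emph{size} is the number of non-zero weights.

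\begin{definition}\label{def:class}
For $A\geq1$ and $n\geq2$, the class $\cF_n(A)$ consists of the tangent fields $v:Q\to\R^d$ with $\Lip(v)\leq A$ which are given by a network with at most $A$ layers, with weights bounded by $n^A$, and of size at most
\[
\frac{A\,n^{d/(2s+d)}}{\log n}.
\]
\end{definition}

Given $\rho$ and $N\in\mathbb N\cup\{\infty\}$ with $N\geq2A$, a \emph{maximum likelihood estimator} is any measurable choice $\hat q$ from the model $\{q_v^N:v\in\cF_n(A)\}$ such that
\begin{equation}\label{eq:mle}
\sum_{i=1}^n\log\hat q(X_i)\geq\sup_q\sum_{i=1}^n\log q(X_i)-1,
\end{equation}
where the supremum is over the model. Our reference density is
\begin{equation}\label{eq:tilt}
\rho_B(x)=\frac{\lambda e^{\lambda x_1}}{e^\lambda-1},\qquad\lambda=2B\log(4B).
\end{equation}

\begin{theorem}\label{thm:main}
Let $s\geq1$, $B\geq2$ and $\rho=\rho_B$. There exists $A_0=A_0(d,s,B)$ with the following property. If $A\geq A_0$, $n\geq2$ and $\max\{2A,\sqrt n\}\leq N\leq\infty$, then every maximum likelihood estimator satisfies
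\begin{equation}\label{eq:rate}
\sup_{p\in\cP(s,B)}\E\big[d_H^2(p,\hat q)+\KL(p\,\|\,\hat q)\big]\leq c\,n^{-\frac{2s}{2s+d}},
\end{equation}
where $c=c(d,s,B,A)$.
\end{theorem}

By \eqref{eq:minimax}, no estimator has a smaller order of risk over $\cP(s,B)$. Since $\rho_B$ is a product density, a fixed coordinatewise map sends it to the uniform or the standard Gaussian law. Theorem \ref{thm:main} therefore covers these latent laws if that map is appended to the flow. One can instead append a second block, and the reference is then arbitrary.

\begin{theorem}\label{thm:two}
Let $s\geq1$, $B\geq2$ and $\rho\in\cP(s,B)$. Let the model consist of the pullbacks of $\rho$ under the maps $\Phi^N_{v_2}\circ\Phi^N_{v_1}$, where $v_1,v_2\in\cF_n(A)$. Then the conclusion of Theorem \ref{thm:main} holds for this model.
\end{theorem}

\begin{remark}
Let $\alpha_1,\alpha_2$ be $C^1$ piecewise quadratic bumps of integral one, supported in $[0,1/2]$ and $[1/2,1]$. Then $\Phi^\infty_{v_2}\circ\Phi^\infty_{v_1}$ is the time-one map of the network $\alpha_1(t)v_1(x)+\alpha_2(t)v_2(x)$. Hence Theorem \ref{thm:two} also answers the question for time-dependent Neural ODEs with a prescribed reference.
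\end{remark}

The tilt in \eqref{eq:tilt} serves to put the reference to the right of every target, in the following sense.

\begin{definition}\label{def:ordered}
Let $\eta>0$. A pair $(p,\rho)$ of continuous densities on $Q$ is \emph{$\eta$-ordered} if $p-\rho\geq\eta$ on the face $\{x_1=0\}$, if $\rho-p\geq\eta$ on the face $\{x_1=1\}$, and if
\[
\int_{\{x_1\leq u\}}(p-\rho)\,dx\geq\eta\,u(1-u),\qquad 0\leq u\leq1.
\]
\end{definition}

\begin{theorem}\label{thm:transport}
Let $s\geq1$, let $p,\rho\in\cP(s,B)$, and assume that $(p,\rho)$ is $\eta$-ordered. Then there is a tangent field $v$ whose time-one map pushes $p$ forward to $\rho$, and which satisfies
\[
\Lip(v)\leq c(d,s,B,\eta),\qquad \|v\|_{s,\,[\epsilon,1-\epsilon]\times[0,1]^{d-1}}\leq c(d,s,B,\eta,\epsilon)
\]
for all $0<\epsilon<1/2$.
\end{theorem}

Our last result shows that the smoothness in Theorem \ref{thm:transport} and the range $s\geq1$ in Theorem \ref{thm:main} are best possible, whichever smooth reference is used.

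\begin{theorem}\label{thm:sharp}
Let $\rho$ be a smooth positive density on $Q$, and let $s>0$, $B\geq2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $r>s$ and $r\geq1$. There is $p\in\cP(s,B)$ which is not pushed forward to $\rho$ by the time-one map of any tangent Lipschitz field that is locally in $\cH^r$ on $(0,1)^d$.
\item Let $s<1$. There is $p\in\cP(s,B)$ with the following property. For every $L$ there are $\epsilon>0$ and $N_0$ such that $d_H(p,q_v^N)\geq\epsilon$ for all $N_0\leq N\leq\infty$ and all tangent $C^1$ fields $v$ with $\Lip(v)\leq L$.
\end{enumerate}
\end{theorem}

In what follows, $c\geq1$ denotes a constant which may change from line to line and which depends only on $d,s,B,\eta$, and on $A$ or $L$ where these occur. We write $a\lesssim b$ for $a\leq cb$, and $a\approx b$ for $a\lesssim b\lesssim a$.

\section{Estimates for autonomous transport}\label{sec:transport}

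In this section $s\geq1$. On convex sets, bounded subsets of $\cH^s$ are preserved by products, by composition, and by taking reciprocals of functions bounded away from zero. The chain rule also gives
\begin{equation}\label{eq:chain}
\|\nabla(g\circ Z)\|_{s-1,U}\lesssim\|\nabla g\|_{s-1,\Omega}\quad\text{if }Z:U\to\Omega\text{ and }\|DZ\|_{s-1,U}\lesssim1 .
\end{equation}
We need the standard dependence of a flow on its initial point in a form which does not involve the length of the time interval.

\begin{lemma}\label{lem:flow}
Let $U$ and $\Omega_t$, $0\leq t\leq K$, be convex. Let $Z_t:U\to\Omega_t$ solve $\partial_tZ_t=b_t(Z_t)$, $Z_0=\mathrm{id}$, where $b_t$ is smooth in space and piecewise smooth in time. Assume that $\|Db_t\|_{s-1,\Omega_t}\leq\beta(t)$ and $\int_0^K\beta\,dt\leq\Gamma$. Then $\|DZ_t\|_{s-1,U}\leq c(d,s,\Gamma)$ for $0\leq t\leq K$.
\end{lemma}

\begin{proof}
Gr\"onwall's lemma gives $|DZ_t|\leq e^{c\Gamma}$, which settles the case $s=1$. Let $s>1$ and $k=\lceil s\rceil-1$. For $2\leq l\leq k$, the derivative $Y_t=D^lZ_t$ solves
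\[
\partial_tY_t=Db_t(Z_t)Y_t+G_t,\qquad Y_0=0.
\]
Here $G_t$ is a sum of products, each containing one derivative of $b_t$ of order between $2$ and $l$, and derivatives of $Z_t$ of order between $1$ and $l-1$. By induction $|G_t|\leq c\beta(t)$, and Gr\"onwall's lemma bounds $Y_t$. Finally, $D^kZ_t(z)-D^kZ_t(z')$ solves an equation of the same form with $|G_t|\leq c\beta(t)|z-z'|^{s-k}$. This gives the H\"older estimate.
\end{proof}

The field that we construct vanishes on the faces $\{x_1=0\}$ and $\{x_1=1\}$, and its higher derivatives may blow up there. To describe this we put
\[
\delta(x)=x_1(1-x_1)
\]
and cover $\{\delta>0\}$ by the slabs $Q_k=I_k\times[0,1]^{d-1}$, $k\in\Z$, where
\[
I_k=[2^{-k-2},3\cdot2^{-k-2}],\qquad I_{-k}=1-I_k,\qquad k\geq0.
\]
On $Q_k$ we have $\delta\approx2^{-|k|}$. We let $R_k=[0,1]\times[0,|k|+1]^{d-1}$, and we let $\Lambda_k:R_k\to Q_k$ be the bijection which is affine and increasing in each coordinate.

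\begin{lemma}\label{lem:factor}
Let $p,\rho\in\cP(s,B)$, with $(p,\rho)$ $\eta$-ordered, and put $f=p-\rho$. There are a number $u_0\in[1/c,1/8]$, a tangent field $j$ and a function $w$ on $\{\delta>0\}$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\div j=f$, $|j|\lesssim\delta$, and $\|j_i\|_s+\|\partial_ij_i\|_s\lesssim1$ for each $i$. The components $j_2,\dots,j_d$ vanish when $x_1\notin[u_0,1-u_0]$.
\item We have $w\approx1$, and $\|w\circ\Lambda_k\|_{s,R_k}\lesssim1$ for all $k\in\Z$. In particular $|\nabla w|\lesssim1/\delta$ almost everywhere.
\item The field $v=wj$, extended by zero to $\{\delta=0\}$, is tangent and $\Lip(v)\lesssim1$. Its time-one map $\varphi_1$ pushes $p$ forward to $\rho$, and on $\{\delta>0\}$
\begin{equation}\label{eq:exact}
\log p=\log\rho\circ\varphi_1+\log w\circ\varphi_1-\log w+\int_0^1(wf)\circ\varphi_t\,dt .
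\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We write $x=(u,y)$ with $u=x_1$. In Steps 1--4 we assume that $p$ and $\rho$ are smooth. The constants will depend only on $d,s,B,\eta$.

\smallskip
\emph{Step 1: the flux $j$.} Since $\Lip(f)\lesssim1$, we can choose $u_0$ so that $f\geq\eta/2$ for $u\leq2u_0$ and $f\leq-\eta/2$ for $u\geq1-2u_0$. Let $\chi_0(u)\in[0,1]$ be smooth, equal to $1$ on $[0,u_0]$ and to $0$ on $[2u_0,1]$, and let $\chi_1(u)=\chi_0(1-u)$. With $F(u)=\int_{\{x_1\leq u\}}f\,dx$ we define
\[
j_1(u,y)=\chi_0(u)\int_0^uf(\xi,y)\,d\xi-\chi_1(u)\int_u^1f(\xi,y)\,d\xi+(1-\chi_0-\chi_1)(u)F(u).
\]
Then $j_1$ and $\partial_1j_1$ are bounded in $\cH^s$. By the choice of $u_0$ and Definition \ref{def:ordered},
\begin{equation}\label{eq:j1}
\tfrac{\eta}{2}\,\delta\leq j_1\lesssim\delta .
\end{equation}
As $\int_Qf=0$, we have $\int j_1(u,y)\,dy=F(u)$. Hence $g=f-\partial_1j_1$ has mean zero in $y$ for every $u$. It vanishes for $u\notin[u_0,1-u_0]$. Let $g_i(x_1,\dots,x_i)$ be the integral of $g$ over $x_{i+1},\dots,x_d$, so that $g_1=0$ and $g_d=g$, and put
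\[
j_i(x)=\int_0^{x_i}\big(g_i(x_1,\dots,x_{i-1},\xi)-g_{i-1}(x_1,\dots,x_{i-1})\big)\,d\xi,\qquad 2\leq i\leq d.
\]
Then $j$ is tangent and $\sum_{i\geq2}\partial_ij_i=g$. This proves (i).

\smallskip
\emph{Step 2: Moser's map.} Let $p_t=(1-t)p+t\rho$ for $0\leq t<1$, and extend $p_t$ periodically to $t\in\R$. Let $Y_t$ be the flow of the time-dependent field $j/p_t$, with $Y_0=\mathrm{id}$, and put $T=Y_1$. Then $Y_k=T^k$ for $k\in\Z$. For $0<t<1$ we have $\partial_tp_t+\div j=0$, so $T$ pushes $p$ forward to $\rho$. By Lemma \ref{lem:flow}, the maps $Y_t$, $|t|\leq1$, are bounded in $\cH^s$.

Let $\ell(x)=\log(u/(1-u))$. By \eqref{eq:j1},
\begin{equation}\label{eq:speed}
\frac{d}{dt}\,\ell(Y_t(x))=\frac{j_1}{\delta\,p_t}(Y_t(x))\approx1\qquad\text{if }\delta(x)>0.
\end{equation}

The curve $t\mapsto Y_t(x)$ is a reparametrized orbit of $j$. We claim that
\begin{equation}\label{eq:a1}
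DT\,j=e^{a}\,j\circ T,\qquad\text{where}\quad a=-\int_0^1\frac{j\cdot\nabla p_t}{p_t^2}\circ Y_t\,dt .
\end{equation}
Indeed, let $a(t)$ be the same expression with the integral taken over $[0,t]$. Then $e^{a(t)}j(Y_t)$ and $DY_t\,j$ both solve $\dot\xi=D(j/p_t)(Y_t)\,\xi$, and they agree at $t=0$. From \eqref{eq:a1}, (i) and \eqref{eq:speed} we get $|a|\lesssim\delta$.

The formula in \eqref{eq:a1} contains a derivative of $p_t$, but this derivative can be integrated out. Since
\[
\frac d{dt}\log p_t(Y_t)=\Big(-\frac f{p_t}+\frac{j\cdot\nabla p_t}{p_t^2}\Big)(Y_t),\qquad0<t<1,
\]
we have
\begin{equation}\label{eq:a2}
a=\log p-\log\rho\circ T-\int_0^1\frac f{p_t}\circ Y_t\,dt,\qquad\text{and hence}\quad\|a\|_s\lesssim1 .
\end{equation}

Put $a_k=\sum_{i=0}^{k-1}a\circ T^i$ for $k\geq0$ and $a_k=-\sum_{i=k}^{-1}a\circ T^i$ for $k<0$. Then $D(T^k)\,j=e^{a_k}\,j\circ T^k$. As $\delta\leq e^{-|\ell|}$, it follows from \eqref{eq:speed} that
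\begin{equation}\label{eq:ak}
|a_k|\lesssim\sum_{i\in\Z}\delta\circ T^i\lesssim1,\qquad k\in\Z.
\end{equation}

\smallskip
\emph{Step 3: the factor $w$.} By \eqref{eq:speed} there is $u_1\geq1/c$ such that every $T$-orbit in $\{\delta>0\}$ meets $\{u_1\leq u\leq1-u_1\}$. Fix a smooth non-decreasing function $\psi(u)$, depending only on $u_1$, which is $0$ near $u=0$ and $1$ near $u=1$, and which has $\psi'\geq1/2$ on $[u_1,1-u_1]$. On $\{\delta>0\}$ we define
\[
\tau=\sum_{k<0}\psi\circ T^k+\sum_{k\geq0}(\psi\circ T^k-1).
\]
The sums are locally finite by \eqref{eq:speed}, and $\tau$ solves Abel's equation $\tau\circ T=\tau+1$. Its derivative along $j$ is
\begin{equation}\label{eq:m}
m:=j\cdot\nabla\tau=\sum_{k\in\Z}e^{a_k}\,(\psi'j_1)\circ T^k .
\end{equation}
All terms are non-negative. At each point at most $c$ of them are non-zero, by \eqref{eq:speed}. At least one of them is $\gtrsim1$, by \eqref{eq:j1}, \eqref{eq:ak} and the choice of $u_1$. Thus $m\approx1$. Differentiating $\tau\circ T^k=\tau+k$ along $j$ also gives
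\begin{equation}\label{eq:mk}
m=e^{a_k}\,m\circ T^k,\qquad k\in\Z.
\end{equation}

We set $w=1/m$ and $v=wj$. Since $|v|\lesssim\delta$, the flow $\varphi_t$ of $v$ exists for all times in $\{\delta>0\}$. As $v\cdot\nabla\tau=1$,
\[
\tau(\varphi_1(x))=\tau(x)+1=\tau(T(x)).
\]
Both $\varphi_1(x)$ and $T(x)$ lie on the $j$-orbit of $x$, and $\tau$ is strictly increasing along this orbit. Hence $\varphi_1=T$. Since $\div v=wf+v\cdot\nabla\log w$, we obtain \eqref{eq:key}. Together with \eqref{eq:liouville} this gives \eqref{eq:exact}.

\smallskip
\emph{Step 4: regularity of $w$.} It suffices to estimate $m$. On $\{\delta\geq\epsilon\}$ only the terms with $|k|\leq c(\epsilon)$ occur in \eqref{eq:m}. Hence \eqref{eq:a2} gives
\begin{equation}\label{eq:middle}
\|m\|_{s,\{\delta\geq\epsilon\}}\leq c(\epsilon).
\end{equation}
This proves (ii) for $|k|\leq c$. Now let $k>0$ be so large that $Q_k\subset\{u\leq u_0\}$. On the set $\{0<u\leq u_0\}$ we use the coordinates
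\[
z=(z_1,z')=(\log u,\,(k+1)y),
\]
and for a function $G$ on this set we write $\hat G(z)=G(e^{z_1},z'/(k+1))$. The components of $\nabla\hat G$ are those of $\nabla G$, composed with the change of variables and multiplied by $e^{z_1}$ or by $1/(k+1)$. All derivatives of the change of variables are bounded. Therefore
\begin{equation}\label{eq:small}
\|\nabla\hat G\|_{s-1,\{z_1\leq\zeta\}}\lesssim\Big(e^\zeta+\frac1{k+1}\Big)\|G\|_{s,\{u\leq u_0\}},\qquad\zeta\leq\log u_0 .
\end{equation}
In the new coordinates the field $j/p_t$ is $(\hat b_t,0)$, where
\[
b_t(u,y)=\frac{j_1(u,y)}{u\,p_t(u,y)}=\frac1{p_t(u,y)}\int_0^1f(\theta u,y)\,d\theta .
\]
On $\{u\leq u_0\}$ we have $b_t\approx1$, and $b_t$ is bounded in $\cH^s$. We denote the flow $Y_t$, written in these coordinates, by $Z_t$.

Let $U$ be a closed box with sides at most one in the $z$-image of $Q_k$. Let $K\geq0$ be the largest integer such that all trajectories starting in $U$ remain in $\{u\leq u_0\}$ up to time $K$. Since $b_t\approx1$, we have $K\lesssim k+1$ and
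\[
Z_t(U)\subset\Omega_t:=\{z_1\leq\log u_0-(K-t)/c\},\qquad0\leq t\leq K.
\]
By \eqref{eq:small} and \eqref{eq:a2},
\[
\|\nabla\hat b_t\|_{s-1,\Omega_t}+\|\nabla\hat a\|_{s-1,\Omega_t}\lesssim e^{-(K-t)/c}+\frac1{k+1}.
\]
The integral of the right-hand side over $[0,K]$, and its sum over $t=0,\dots,K$, are both $\lesssim1$. Lemma \ref{lem:flow} gives $\|DZ_t\|_{s-1,U}\lesssim1$ for $0\leq t\leq K$. Applying \eqref{eq:chain} to each term of $\hat a_K=\sum_{i<K}\hat a\circ Z_i$, and using \eqref{eq:ak}, we then get $\|\hat a_K\|_{s,U}\lesssim1$.

By the maximality of $K$, the set $Z_K(U)$ contains a point with $z_1\geq\log u_0-c$. Its diameter is $\lesssim1$, so it lies in the region $\{1/c\leq u\leq u_0\}$, where \eqref{eq:middle} applies. From \eqref{eq:mk} we conclude that
\[
\|\hat m\|_{s,U}=\|e^{\hat a_K}\,\hat m\circ Z_K\|_{s,U}\lesssim1 .
\]
Since $U$ was arbitrary, the same bound holds on the whole $z$-image of $Q_k$. The coordinates $z$ differ from those of $R_k$ by a translation and a fixed smooth change of the first variable. Hence $\|m\circ\Lambda_k\|_{s,R_k}\lesssim1$. For negative $k$ the argument is the same, with $1-u$ in place of $u$ and with time running backwards.

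Since $|k|+1\leq2^{|k|}$, we obtain $|\nabla w|\lesssim1/\delta$. This proves (ii). It also gives $|Dv|\leq w|Dj|+|\nabla w||j|\lesssim1$, which completes (iii).

\smallskip
\emph{Step 5: general densities.} By extending, mollifying and normalizing, we approximate $p$ and $\rho$ uniformly by smooth densities in $\cP(s,c)$. If $g$ has mean zero, then $|\int_{\{x_1\leq u\}}g\,dx|\leq2u(1-u)\|g\|_0$. The approximating pairs are therefore eventually $\eta/2$-ordered, and Steps 1--4 apply to them with common constants and a common $u_0$. Along a subsequence, the corresponding $j$, $\partial_ij_i$ and $v$ converge uniformly on $Q$, and $w$ converges uniformly on each $Q_k$. The H\"older bounds pass to the limit. The flows converge uniformly, because the fields have a common Lipschitz constant. The transport property and \eqref{eq:exact} contain no derivatives, so they pass to the limit as well.
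\end{proof}

We close the section by checking that \eqref{eq:tilt} is an admissible reference.

\begin{lemma}\label{lem:tilt}
For every $p\in\cP(s,B)$, the pair $(p,\rho_B)$ is $1/(2B)$-ordered.
\end{lemma}

\begin{proof}
Let $P$ and $R$ be the distribution functions of $x_1$ under $p$ and $\rho_B$, and let $u_*=1-1/(2B)$. The function $R$ is convex, and
\[
R(u_*)\leq e^{-\lambda(1-u_*)}=\frac1{4B}\leq\frac{u_*}{2B}.
\]
Hence $R(u)\leq u/(2B)$ on $[0,u_*]$, and $1-R(u)\geq(2B-1)(1-u)$ on $[u_*,1]$. In particular $R'(0)\leq1/(2B)$ and $R'(1)\geq2B-1$. As $1/B\leq p\leq B$, we have $P(u)\geq u/B$ and $1-P(u)\leq B(1-u)$. The three conditions of Definition \ref{def:ordered} follow.
\end{proof}

\section{Approximation by networks}\label{sec:networks}

Since $z^2=\sigma(z)+\sigma(-z)$, the product of two numbers and the identity map are networks of bounded size. Inserting identity layers, we can thus form sums, products and compositions of networks with boundedly many inputs and outputs. Up to a constant factor, the size of the result is at most the sum of the sizes. We also fix two networks with one hidden layer. The first is a non-decreasing step $\vartheta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[3/2,\infty)$. The second is a bump $\omega$ supported in $[-1,1]$, with $\omega(0)=1$.

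Splines can be represented exactly by such networks, with a bounded number of weights for each coefficient \cite{BNPS}. The next lemma saves a logarithmic factor by storing repeated patterns of coefficients only once, as in \cite{Yar}.

\begin{lemma}\label{lem:spline}
Let $s\geq1$, and let $R=\prod_{\nu=1}^d[0,l_\nu]$ have positive integer side lengths and volume $|R|$. Let $\|g\|_{s,R}\leq1$, let $M\geq2$ be an integer, and let $1\leq i\leq d$. There are networks $\tilde g$ and $G$ such that, on $R$,
\begin{equation}\label{eq:spline}
|\tilde g-g|\lesssim M^{-s},\qquad|\nabla\tilde g|\lesssim1,\qquad|D^2\tilde g|\lesssim1+M^{2-s},
\end{equation}
and $\partial_iG=\tilde g$. Both have at most $c$ layers, weights bounded by $(|R|M)^c$, and size at most $c|R|M^d/\log M$. The constants depend only on $d$ and $s$.
\end{lemma}

\begin{proof}
We extend $g$ to $\R^d$ with $\|g\|_{s,\R^d}\lesssim1$, by Whitney's theorem \cite[Chapter VI]{Ste}. Let $q=\lceil s\rceil+3$, and let $\beta_q$ be the cardinal B-spline of degree $q-1$, which is supported in $[0,q]$. There is a finitely supported array $(\mu_l)_{l\in\Z^d}$, depending only on $d$ and $q$, such that the quasi-interpolant
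\begin{equation}\label{eq:quasi}
\sum_{k\in\Z^d}\gamma_k\prod_{\nu=1}^d\beta_q(Mx_\nu-k_\nu),\qquad\gamma_k=\sum_l\mu_l\,g\Big(\frac{k+l}M\Big),
\end{equation}
reproduces polynomials of degree less than $q$, see \cite[Chapter III]{BHR}. Round each $\gamma_k$ to the nearest multiple of $M^{-s}$, keep the notation $\gamma_k$, and let $\tilde g$ be the resulting spline.

Let $P$ be the Taylor polynomial of $g$ at $x$, of degree $\lceil s\rceil-1$. The coefficients of $\tilde g-P$ which are active near $x$ are $O(M^{-s})$. Hence $|D^l(\tilde g-P)(x)|\lesssim M^{l-s}$ for $l=0,1,2$, and this gives \eqref{eq:spline}. The same comparison shows that the $q$-th differences of $(\gamma_k)$ in direction $i$ are $O(M^{-s})$. They are multiples of $M^{-s}$, so they take boundedly many values.

Define $\Gamma_k$ by $\Gamma_k-\Gamma_{k-e_i}=\gamma_k/M$, with $\Gamma_k=0$ when $k_i=0$. Let $G$ be the spline with coefficients $\Gamma_k$ and with $\beta_{q+1}$ in place of $\beta_q$ in direction $i$. Since $\beta_{q+1}'=\beta_q-\beta_q(\cdot-1)$, we have $\partial_iG=\tilde g$. For both splines, the $(q+1)$-th differences of the coefficients in direction $i$ take at most $c_0$ values, for some $c_0=c_0(d,s)\geq2$. On $R$ only the indices with $-q-1\leq k_\nu\leq Ml_\nu$ matter, and we restrict attention to these. We now realize $\tilde g$ as a network. The construction for $G$ is identical.

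We first build a network $C$ such that $C(k)=\gamma_k$ at these indices. A table of values $(t_e)_{e\in E}$, $E\subset\Z$, is interpolated by the network $\sum_et_e\,\omega(\cdot-e)$, of size $O(|E|)$. Divide each line of indices in direction $i$ into runs of length
\[
J=\Big\lceil\frac{\log M}{2\log c_0}\Big\rceil,
\]
where the last run may extend beyond the range of indices. There are $O(|R|M^d/J)$ runs. On each run we subtract the polynomial of degree at most $q$ which interpolates the $q+1$ consecutive coefficients starting at the beginning of the run. The remainder is determined by at most $J$ differences of order $q+1$. It is therefore one of at most $c_0^J\lesssim\sqrt M$ patterns.

Given $k$, one table computes $\lfloor k_i/J\rfloor$. Affine maps then give the position of $k$ within its run and an integer label of the run. From the label, $q+2$ tables return the coefficients of the polynomial and the number of the pattern. A last table, with $Jc_0^J\lesssim M$ entries, returns the value of that pattern at the given position. Adding the value of the polynomial, we obtain $\gamma_k$. The size of $C$ is $O(|R|M^d/J+|R|M)$.

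Next we split the indices $k_\nu$ into residue classes $r$ modulo $q+2$. Within one class the intervals $[k_\nu,k_\nu+q+1]$ are separated by gaps of length one. A sum of rescaled copies of $\vartheta$ therefore gives a staircase $K_{\nu,r}$ such that $K_{\nu,r}(x_\nu)=k_\nu$ whenever $k_\nu\equiv r$ and $Mx_\nu\in[k_\nu,k_\nu+q+1]$. Put
\[
S_{\nu,r}(x_\nu)=\sum_{k_\nu\equiv r}\beta_q(Mx_\nu-k_\nu).
\]
The function $\beta_q$ is a linear combination of shifts of $z^{q-3}\sigma(z)$. Hence $K_{\nu,r}$ and $S_{\nu,r}$ are networks of size $O(|R|M)$. On $R$ we have the exact identity
\[
\tilde g(x)=\sum_{r\in\{0,\dots,q+1\}^d}C\big(K_{1,r_1}(x_1),\dots,K_{d,r_d}(x_d)\big)\prod_{\nu=1}^dS_{\nu,r_\nu}(x_\nu),
\]
because whenever the product is non-zero, the argument of $C$ is the only active index in the class $r$. The number of layers is bounded, and all weights are polynomially bounded in $|R|M$. Since $d\geq2$, we have $M\lesssim M^d/\log M$, and the bound on the size follows.
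\end{proof}

We apply the lemma to the two factors of $v$. The slabs close to $\{\delta=0\}$ have small volume, so we can use a coarser mesh there. The resulting error is measured by
\begin{equation}\label{eq:eM}
e_M=M^{-s}\delta^{-1/4}+\frac1{1+M^{2s}\delta},\qquad\text{which satisfies}\quad\int_Qe_M^2\,dx\lesssim M^{-2s}.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $j$, $w$ and $f$ be as in Lemma \ref{lem:factor}. For every integer $M\geq c$ there are networks $\tilde\jmath$ and $\tilde w$, with at most $c$ layers, weights bounded by $M^c$ and size at most $cM^d/\log M$, such that $\tilde\jmath$ is tangent and, on $\{\delta>0\}$,
\begin{gather}
|\tilde\jmath-j|\lesssim M^{-s}\delta,\qquad|\div\tilde\jmath-f|\lesssim M^{-s},\qquad|D\tilde\jmath|\lesssim1,\label{eq:jt}\\
\tilde w\approx1,\qquad|\tilde w-w|\lesssim e_M,\qquad|\nabla\tilde w|\lesssim\frac1\delta,\qquad|D^2\tilde w|\lesssim\frac{1+M^{2-s}}{\delta^2}.\label{eq:wt}
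\end{gather}
The last bound holds almost everywhere, and $\nabla\tilde w$ is Lipschitz.
\end{lemma}

\begin{proof}
Fix $i$, and apply Lemma \ref{lem:spline} on $Q$ to $g=\partial_ij_i$, after division by a constant. Put
\[
J_i=G-(1-x_i)\,G|_{x_i=0}-x_i\,G|_{x_i=1}=\int_0^{x_i}\tilde g-x_i\int_0^1\tilde g,
\]
where the integrals are in the $i$-th variable. Then $J_i$ vanishes for $x_i\in\{0,1\}$, and $|\nabla J_i|\lesssim1$. Since $j$ is tangent we have $\int_0^1g\,dx_i=0$, and hence
\[
|\partial_i(J_i-j_i)|\lesssim M^{-s},\qquad|J_i-j_i|\lesssim M^{-s}x_i(1-x_i).
\]
Let $\zeta(x_1)=\vartheta(2x_1/u_0)\,\vartheta(2(1-x_1)/u_0)$. Then $\zeta\lesssim\delta$, and $\zeta j_i=j_i$ for $i\geq2$. We set $\tilde\jmath_1=J_1$, and $\tilde\jmath_i=\zeta J_i$ for $i\geq2$. As $\partial_i\zeta=0$ for $i\geq2$, this gives \eqref{eq:jt}.

To approximate $w$ we use the functions
\[
\theta_k(u)=\vartheta(2^{k+2}u)-\vartheta(2^{k+1}u),\qquad\theta_{-k}(u)=\theta_k(1-u),\qquad k\geq1,
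\]
together with $\theta_0(u)=\vartheta(4u)+\vartheta(4-4u)-1$. They form a partition of unity on $(0,1)$ with at most two non-zero terms at each point. Moreover, $\theta_k$ is supported in $I_k$, and $|\theta_k^{(l)}|\lesssim2^{l|k|}$ for $l=1,2$. Let
\[
k_*=\lfloor2s\log_2M\rfloor,\qquad M_k=\big\lceil2^{-|k|/(4s)}M\big\rceil\quad\text{for }|k|\leq k_*,
\]
so that $\sqrt M\leq M_k\leq M$. Apply Lemma \ref{lem:spline} to $w\circ\Lambda_k$ on $R_k$ with parameter $M_k$, and compose the result with $\Lambda_k^{-1}$. We obtain a network $w_k$ which satisfies, on $Q_k$,
\[
|w_k-w|\lesssim M_k^{-s}\lesssim\min\{M^{-s/2},M^{-s}\delta^{-1/4}\},
\]
as well as $|\nabla w_k|\lesssim1/\delta$ and $|D^2w_k|\lesssim(1+M^{2-s})/\delta^2$. We define
\[
\tilde w=1+\sum_{|k|\leq k_*}\theta_k(x_1)\,(w_k-1).
\]
At each point $\tilde w$ is a convex combination of $1$ and of numbers within $cM^{-s/2}$ of $w$. Hence $\tilde w\approx1$ for $M\geq c$. On the slabs with $|k|>k_*$ we have $\delta\lesssim M^{-2s}$, and therefore $e_M\gtrsim1$. This proves the error bound in \eqref{eq:wt}, and the derivative bounds follow from the product rule. Finally, the size of $\tilde w$ is at most
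\[
c\sum_{|k|\leq k_*}\frac{(|k|+1)^{d-1}M_k^d}{\log M_k}\lesssim\frac{M^d}{\log M}\sum_{k\in\Z}(|k|+1)^{d-1}2^{-d|k|/(4s)}\lesssim\frac{M^d}{\log M}.\qedhere
\]
\end{proof}

\section{The ResNet density: error analysis}\label{sec:error}

We begin with some elementary properties of \eqref{eq:resnet}.

\begin{lemma}\label{lem:euler}
Let $s\geq1$ and $\rho\in\cP(s,B)$. Let $v,v'$ be tangent $C^1$ fields with Lipschitz constants at most $L$, and let $2L\leq N\leq\infty$. Then $\Phi_v^N$ is a diffeomorphism of $Q$, and $q_v^N$ is a probability density with $q_v^N\approx1$. If $N<\infty$, then
\begin{equation}\label{eq:logq}
\log q_v^N(x)=\log\rho(x^N)+\frac1N\sum_{k=0}^{N-1}\div v(x^k)+O(1/N),
\end{equation}
and $q_v^N\to q_v^\infty$ pointwise as $N\to\infty$. Furthermore,
\begin{equation}\label{eq:stable}
\|\log q_v^N-\log q_{v'}^N\|_0\lesssim(1+\Lip(Dv))\,\big(\|v-v'\|_0+\|Dv-Dv'\|_0\big).
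\end{equation}
\end{lemma}

\begin{proof}
Let $N<\infty$. The map $\mathrm{id}+v/N$ is injective. It sends $Q$ into $Q$, because $|v_i(x)|\leq L\min\{x_i,1-x_i\}$. To see that it is onto, let $z\in Q$ and let $\Pi$ be the nearest point projection onto $Q$. The contraction $x\mapsto z-v(\Pi x)/N$ has a fixed point $x\in\R^d$. If $x_i\notin[0,1]$, then $v_i(\Pi x)=0$ and so $x_i=z_i$, a contradiction. Hence $x\in Q$.

By the chain rule,
\[
\log q_v^N(x)=\log\rho(x^N)+\sum_{k=0}^{N-1}\log\det\Big(I+\frac1NDv(x^k)\Big).
\]
On matrices $H$ of operator norm at most $L$, the function $\log\det(I+H/N)$ equals $\operatorname{tr}H/N+O(N^{-2})$, and it has Lipschitz constant $O(1/N)$. The first fact gives \eqref{eq:logq} and $q_v^N\approx1$. The second gives \eqref{eq:stable}, since the trajectories for $v$ and $v'$ stay within distance $c\|v-v'\|_0$ of each other. As $N\to\infty$ the Euler scheme converges, and the right-hand side of \eqref{eq:logq} tends to the logarithm of \eqref{eq:liouville}. The case $N=\infty$ follows.
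\end{proof}

The estimate \eqref{eq:stable} loses a derivative, and we use it only to bound covering numbers. The approximation error is controlled by a discrete version of \eqref{eq:key}.

\begin{lemma}\label{lem:bias}
Let $s\geq1$ and $p,\rho\in\cP(s,B)$, with $(p,\rho)$ $\eta$-ordered. There is $L=L(d,s,B,\eta)$ with the following property. For every integer $M\geq c$ there is a tangent network $\tilde v$ with $\Lip(\tilde v)\leq L$, with at most $c$ layers, weights bounded by $M^c$ and size at most $cM^d/\log M$, such that
\[
d_H(p,q^N_{\tilde v})\lesssim M^{-s}+\frac{1+M^{2-s}}N,\qquad2L\leq N\leq\infty .
\]
\end{lemma}

\begin{proof}
Let $v=wj$ and $\varphi_t$ be as in Lemma \ref{lem:factor}, and let $\tilde v=\tilde w\tilde\jmath$ with the networks of Lemma \ref{lem:approx}. By \eqref{eq:jt} and \eqref{eq:wt}, we can choose $L$ so that $v$ and $\tilde v$ are $L$-Lipschitz and bounded by $L\delta$. Since $e_M\geq M^{-s}$, we also have
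\begin{equation}\label{eq:vt}
|\tilde v-v|\lesssim\delta\,e_M .
\end{equation}
By Lemma \ref{lem:euler} it suffices to treat finite $N$.

Fix $x$ with $\delta(x)>0$, and let $x^k$ be the trajectory \eqref{eq:resnet} of $\tilde v$. We abbreviate $\delta_0=\delta(x)$ and $e_0=e_M(x)$. The function $\delta$ is $1$-Lipschitz, so $|\delta(x^{k+1})-\delta(x^k)|\leq L\delta(x^k)/N$. Thus $\delta(x^k)\approx\delta_0$ for $0\leq k\leq N$, and likewise $\delta(\varphi_t(x))\approx\delta_0$ for $0\leq t\leq1$. Consequently $e_M\approx e_0$ at all these points. By concavity, $\delta\gtrsim\delta_0$ on the segments joining them.

We compare the two trajectories by the usual recursion for the Euler scheme, see \cite[Lemma 3.1]{AN}, keeping track of the weight $\delta_0$. With $E_k=|x^k-\varphi_{k/N}(x)|$, \eqref{eq:vt} gives
\begin{align*}
E_{k+1}&\leq E_k+\frac{|\tilde v(x^k)-v(x^k)|}N+\int_{k/N}^{(k+1)/N}|v(x^k)-v(\varphi_t(x))|\,dt\\
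&\leq\Big(1+\frac LN\Big)E_k+\frac{c\,\delta_0}N\Big(e_0+\frac1N\Big).
\end{align*}
Since $E_0=0$, it follows that
\[
|x^k-\varphi_t(x)|\lesssim\delta_0\Big(e_0+\frac1N\Big)\qquad\text{for }t\in[0,1]\text{ with }|t-k/N|\leq1/N .
\]
The factor $\delta_0$ compensates for the bound $|\nabla w|\lesssim1/\delta$. As $f$ and $\rho$ are Lipschitz, we obtain for the same $k$ and $t$ that
\begin{equation}\label{eq:values}
|\tilde w(x^k)-w(\varphi_t(x))|+|\div\tilde\jmath(x^k)-f(\varphi_t(x))|+|\rho(x^k)-\rho(\varphi_t(x))|\lesssim e_0+\frac1N .
\end{equation}

Next, $\div\tilde v=\tilde w\div\tilde\jmath+\tilde v\cdot\nabla\log\tilde w$. We have $|x^{k+1}-x^k|\lesssim\delta_0/N$, so Taylor's formula and \eqref{eq:wt} give
\[
\frac1N(\tilde v\cdot\nabla\log\tilde w)(x^k)=\log\tilde w(x^{k+1})-\log\tilde w(x^k)+O\Big(\frac{1+M^{2-s}}{N^2}\Big).
\]
When this is inserted in \eqref{eq:logq} the sum telescopes, and we find
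\begin{multline*}
\log q_{\tilde v}^N(x)=\log\rho(x^N)+\log\tilde w(x^N)-\log\tilde w(x)\\
+\frac1N\sum_{k=0}^{N-1}(\tilde w\div\tilde\jmath)(x^k)+O\Big(\frac{1+M^{2-s}}N\Big).
\end{multline*}
We subtract \eqref{eq:exact} and apply \eqref{eq:values} to each term. This yields
\[
|\log q_{\tilde v}^N(x)-\log p(x)|\lesssim e_M(x)+\frac{1+M^{2-s}}N .
\]
Both densities are $\approx1$, so the same bound holds for the difference of their square roots. The lemma now follows from \eqref{eq:eM}.
\end{proof}

\section{Proof of the main results: Theorems \ref{thm:main}, \ref{thm:two}, \ref{thm:transport} and \ref{thm:sharp}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:euler}, all densities involved are $\approx1$. For such densities $\KL\approx d_H^2$, so it suffices to bound the Hellinger risk. We may also assume $n\geq c$.

We first bound the approximation error. The density $\rho_B$ belongs to $\cP(s,B')$ for some $B'=B'(s,B)\geq B$. By Lemma \ref{lem:tilt}, we can apply Lemma \ref{lem:bias} to $(p,\rho_B)$ with constants depending only on $d,s,B$. We take $M=\lceil n^{1/(2s+d)}\rceil$. If $A_0$ is large enough, then $\tilde v\in\cF_n(A)$ and $N\geq2L$. Since $s\geq1$ and $d\geq2$, we have $M^{\max\{s,2\}}\lesssim\sqrt n\leq N$. Hence $\tilde q=q_{\tilde v}^N$ satisfies
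\begin{equation}\label{eq:bias}
\KL(p\,\|\,\tilde q)\lesssim M^{-2s}\leq n^{-\frac{2s}{2s+d}}.
\end{equation}

We next cover the model. Let $S$ be the bound on the size in Definition \ref{def:class}. After removal of unused neurons, every network in $\cF_n(A)$ has width at most $\max\{S,d\}$. There are thus at most $n^{cS}$ choices for the number of layers and the positions of the non-zero weights. Fix one such choice. The number of layers is bounded, the widths and weights are at most $n^c$, and $\sigma'$ is Lipschitz. By induction over the layers, $v(x)$ and $Dv(x)$ are therefore $n^c$-Lipschitz, jointly in $x\in Q$ and in the weights.

Divide the range of the weights into cubes of side $n^{-c'}$, with $c'$ large, and select one member of $\cF_n(A)$ from each cube that contains one. By \eqref{eq:stable}, we obtain a finite subset $\cG$ of the model such that every $q$ in the model has some $g\in\cG$ with $\|\log q-\log g\|_0\leq1/n$. Its cardinality satisfies
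\begin{equation}\label{eq:entropy}
\log|\cG|\lesssim S\log n\lesssim n^{\frac d{2s+d}}.
\end{equation}

We conclude with a standard likelihood argument, see \cite{BC}. For each fixed $g$,
\[
\E\prod_{i=1}^n\sqrt{\frac{g(X_i)}{p(X_i)}}=\Big(1-\frac12d_H^2(p,g)\Big)^n\leq e^{-nd_H^2(p,g)/2}.
\]
Let $\hat g\in\cG$ be the element associated with $\hat q$. Summing over $g\in\cG$ and using Jensen's inequality, we get
\[
\E\Big[\frac n2\,d_H^2(p,\hat g)+\frac12\sum_{i=1}^n\log\frac{\hat g(X_i)}{p(X_i)}\Big]\leq\log|\cG| .
\]
By \eqref{eq:mle}, $\sum_i\log\hat g(X_i)\geq\sum_i\log\tilde q(X_i)-2$. Therefore
\[
\E\,d_H^2(p,\hat g)\leq\KL(p\,\|\,\tilde q)+\frac{2\log|\cG|+2}n .
\]
Since $d_H(\hat q,\hat g)\lesssim1/n$, the estimate \eqref{eq:rate} follows from \eqref{eq:bias} and \eqref{eq:entropy}.\qed

\subsection{Proof of Theorem \ref{thm:two}}
By Lemma \ref{lem:tilt}, both $(p,\rho_B)$ and $(\rho,\rho_B)$ are $1/(2B)$-ordered. The second statement means that $(\rho_B,\rho)$ is $1/(2B)$-ordered after the reflection $x_1\mapsto1-x_1$. This reflection changes the size of a network by at most a constant factor.

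Write $\Phi^*q$ for the pullback of a density $q$ under $\Phi$, and let $M$ be as above. Lemma \ref{lem:bias} gives $v_1,v_2\in\cF_n(A)$ such that the maps $\Phi_i=\Phi_{v_i}^N$ satisfy
\[
d_H(p,\Phi_1^*\rho_B)+d_H(\rho_B,\Phi_2^*\rho)\lesssim M^{-s}.
\]
The Hellinger distance is invariant under pullback by a diffeomorphism, and so $d_H(p,(\Phi_2\circ\Phi_1)^*\rho)\lesssim M^{-s}$. The proof of Lemma \ref{lem:euler}, applied to the $2N$ layers of the two blocks, shows that the model densities are $\approx1$ and that \eqref{eq:stable} holds for pairs of fields. Hence \eqref{eq:bias} and \eqref{eq:entropy} remain valid, and the likelihood argument applies as before.\qed

\subsection{Proof of Theorem \ref{thm:transport}}
Take the field $v=wj$ of Lemma \ref{lem:factor}. The transport property and the Lipschitz bound are part (iii) of that lemma. The set $[\epsilon,1-\epsilon]\times[0,1]^{d-1}$ is covered by finitely many of the overlapping slabs $Q_k$, so the $\cH^s$ bound follows from parts (i) and (ii).\qed

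\subsection{Proof of Theorem \ref{thm:sharp}}
(i) Suppose that a field $v$ as in the statement transports a continuous positive density $p$ to $\rho$. Let $\gamma(t)=\varphi_t(x)$, where $x\in(0,1)^d$. This curve stays in $(0,1)^d$ and is locally in $\cH^{r+1}$. We claim that
\begin{equation}\label{eq:along}
p\circ\gamma\ \text{ is locally in }\cH^r .
\end{equation}
If $r>1$, then $v$ is $C^1$ in the open cube. By \eqref{eq:liouville} and the group property of the flow,
\[
\log p(\gamma(t))=\log\rho(\gamma(t+1))+\int_t^{t+1}\div v(\gamma(\xi))\,d\xi .
\]
The integrand is locally in $\cH^{r-1}$, and \eqref{eq:along} follows.

If $r=1$, we identify densities with measures. For $|t|\leq1$ the map $\varphi_t$ is bi-Lipschitz with constant $e^{C|t|}$, and it moves points by at most $C|t|$. Here and below $C$ depends on $v$ and $\rho$. For every ball $E\subset Q$ it follows that
\[
p(\varphi_tE)=\rho(\varphi_t\varphi_1E)\leq e^{C|t|}\rho(\varphi_1E)=e^{C|t|}p(E),\qquad|\varphi_tE|\geq e^{-C|t|}|E| .
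\]
Shrinking $E$ to a point, we get $p\circ\varphi_t\leq e^{C|t|}p$. This holds for both signs of $t$, which proves \eqref{eq:along}.

We now construct a density for which \eqref{eq:along} fails along every non-constant trajectory. Choose non-integers $s<s_1<\dots<s_d<s_{d+1}$ with $s_{d+1}<r$, and let
\[
W_i(z)=\sum_{l\geq1}2^{-ls_i}\cos(2\pi2^lz),\qquad p(x)=1+\epsilon\sum_{i=1}^dW_i(x_i).
\]
The Weierstrass function $W_i$ has mean zero and lies in $\cH^{s_i}$, so $p\in\cP(s,B)$ for small $\epsilon>0$. On the other hand, $W_i$ is not in $\cH^{s_{i+1}}$ on any interval. Indeed, for every $l$ it differs by a trigonometric polynomial from a function of period $2^{-l}$. If it were in $\cH^{s_{i+1}}$ on one interval, it would thus be in $\cH^{s_{i+1}}(\R)$. Its Fourier coefficient at frequency $2^l$ would then be $O(2^{-ls_{i+1}})$, which is false.

Suppose that $v$ transports this $p$ to $\rho$. As $p$ is not smooth we have $p\neq\rho$, so there is a non-constant trajectory $\gamma$ in $(0,1)^d$. Treating the coordinates one at a time, we find a time interval on which each $\gamma_i$ is either constant or has non-vanishing derivative. Since $\gamma'\neq0$, some coordinate is of the second kind. Let $i$ be the smallest such index. For $l<i$ the function $W_l\circ\gamma_l$ is constant, and for $l>i$ it lies in $\cH^{s_{i+1}}$. By \eqref{eq:along}, $W_i\circ\gamma_i$ is then locally in $\cH^{s_{i+1}}$. Composing with the inverse of $\gamma_i$, we find that $W_i$ is in $\cH^{s_{i+1}}$ on an interval. This is a contradiction.

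(ii) Let $p$ be the density from (i) with $r=1$. If the claim fails for some $L$, there are tangent $C^1$ fields $v_k$ with $\Lip(v_k)\leq L$, and depths $N_k\to\infty$, possibly infinite, such that $q_{v_k}^{N_k}\to p$ in $L^1$. The fields vanish at the vertices of $Q$, so a subsequence converges uniformly to a tangent Lipschitz field $v$. The Euler scheme has error $O(1/N)$ uniformly over these fields. Hence, along the subsequence, $\Phi_{v_k}^{N_k}$ converges uniformly to the time-one map $\varphi_1$ of $v$. Since $\Phi_{v_k}^{N_k}$ pushes $q_{v_k}^{N_k}$ forward to $\rho$, the map $\varphi_1$ pushes $p$ forward to $\rho$. This contradicts (i).\qed

\section{Concluding remarks}\label{sec:conclusion}

Our results separate two effects of sharing weights. It has a cost in regularity, since by Theorems \ref{thm:transport} and \ref{thm:sharp} the field can be as smooth as the density and in general no smoother. For Lipschitz or smoother densities it has no cost in the statistical rate, by Theorem \ref{thm:main}. Both facts come from the integration of $\div v$ along trajectories in \eqref{eq:liouville}. This integration forces $p$ to be smoother than $\div v$ along the flow, and it also removes the large oscillating part of the error in $\div\tilde v$.

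With one block we have used the freedom to choose the reference. We do not know whether Theorem \ref{thm:main} holds for a reference that lies inside the class, such as the uniform density. The ordering is what gives \eqref{eq:speed}. Without it the transport map may have degenerate fixed points, and near such a point even a smooth map of the half-line need not be generated by a $C^2$ field \cite{Ser}. We also make no claim about depths below $\sqrt n$, or about the range $s<1$ when the Lipschitz constant is allowed to grow with $n$. Finally, as in \cite{MRWZ}, our estimator is a global near-maximizer of the likelihood, and the results do not show that gradient descent finds one.

\begin{thebibliography}{99}

\bibitem{AHZ}
{\sc \'Alvarez-L\'opez, A., Hadj Slimane, A., and Zuazua, E.}
Interplay between depth and width for interpolation in neural ODEs.
arXiv:2401.09902, 2024.

\bibitem{AN}
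{\sc Avelin, B., and Nystr\"om, K.}
Neural ODEs as the deep limit of ResNets with constant weights.
arXiv:1906.12183, 2019.

\bibitem{BC}
{\sc Barron, A.~R., and Cover, T.~M.}
Minimum complexity density estimation.
{\em IEEE Trans. Inform. Theory 37} (1991), 1034--1054.

\bibitem{Beh}
{\sc Behrmann, J., Grathwohl, W., Chen, R.~T.~Q., Duvenaud, D., and Jacobsen, J.-H.}
Invertible residual networks.
In {\em International Conference on Machine Learning} (2019).

\bibitem{BNPS}
{\sc Belomestny, D., Naumov, A., Puchkin, N., and Samsonov, S.}
Simultaneous approximation of a smooth function and its derivatives by deep neural networks with piecewise-polynomial activations.
{\em Neural Networks 161} (2023), 242--253.

\bibitem{BHR}
{\sc de Boor, C., H\"ollig, K., and Riemenschneider, S.}
{\em Box Splines}.
Springer, New York, 1993.

\bibitem{CRBD}
{\sc Chen, R.~T.~Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D.}
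Neural ordinary differential equations.
In {\em Advances in Neural Information Processing Systems 31} (2018).

\bibitem{DM}
{\sc Dacorogna, B., and Moser, J.}
On a partial differential equation involving the Jacobian determinant.
{\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 7} (1990), 1--26.

\bibitem{DF}
{\sc De Nitti, N., and Fern\'andez-Real, X.}
Optimal transport of measures via autonomous vector fields.
arXiv:2405.06503, 2024.

\bibitem{FSIOK}
{\sc Fukumizu, K., Suzuki, T., Isobe, N., Oko, K., and Koyama, M.}
Flow matching achieves almost minimax optimal convergence.
In {\em International Conference on Learning Representations} (2025).

\bibitem{Gao}
{\sc Gao, Y.}
Optimal rates for distribution learning with flow matching on compact domains.
arXiv:2612.24225, 2026.

\bibitem{FFJORD}
{\sc Grathwohl, W., Chen, R.~T.~Q., Bettencourt, J., Sutskever, I., and Duvenaud, D.}
FFJORD: Free-form continuous dynamics for scalable reversible generative models.
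In {\em International Conference on Learning Representations} (2019).

\bibitem{LLZ}
{\sc Liu, Q., L\"u, Q., and Zuazua, E.}
Autonomous flows: Exact finite interpolation and uniform approximation obstructions.
arXiv:2609.14002, 2026.

\bibitem{MRWZ}
{\sc Marzouk, Y., Ren, Z., Wang, S., and Zech, J.}
Distribution learning via neural differential equations: A nonparametric statistical perspective.
{\em J. Mach. Learn. Res. 25} (2024).

\bibitem{MM}
{\sc Mirafzali, E., and Marinescu, R.}
Geometry and stochastic analysis of flow and diffusion models: A survey.
arXiv:2611.12107, 2026.

\bibitem{Mos}
{\sc Moser, J.}
On the volume elements on a manifold.
{\em Trans. Amer. Math. Soc. 120} (1965), 286--294.

\bibitem{OAS}
{\sc Oko, K., Akiyama, S., and Suzuki, T.}
Diffusion models are minimax optimal distribution estimators.
In {\em International Conference on Machine Learning} (2023).

\bibitem{RK}
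{\sc Rouhvarzi, H., and Kratsios, A.}
Autonomous-flow-based generation.
arXiv:2511.09902, 2025.

\bibitem{Ser}
{\sc Sergeraert, F.}
Feuilletages et diff\'eomorphismes infiniment tangents \`a l'identit\'e.
{\em Invent. Math. 39} (1977), 253--275.

\bibitem{Ste}
{\sc Stein, E.~M.}
{\em Singular Integrals and Differentiability Properties of Functions}.
Princeton University Press, 1970.

\bibitem{SJZH}
{\sc Sun, Q., Jiang, Z., Zhao, H., and He, K.}
Is noise conditioning necessary for denoising generative models?
In {\em International Conference on Machine Learning} (2025).

\bibitem{WM}
{\sc Wang, S., and Marzouk, Y.}
On minimax density estimation via measure transport.
arXiv:2207.10231, 2022.

\bibitem{YB}
{\sc Yang, Y., and Barron, A.}
Information-theoretic determination of minimax rates of convergence.
{\em Ann. Statist. 27} (1999), 1564--1599.

\bibitem{Yar}
{\sc Yarotsky, D.}
Error bounds for approximations with deep ReLU networks.
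{\em Neural Networks 94} (2017), 103--114.

\end{thebibliography}

\end{document}
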